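# Sample size thresholds for covariance estimation with a sparse covariate matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Hannig, Lai and Lee estimate a Gaussian covariance matrix $\Sigma=AA^T$ through the generalized fiducial distribution of a sparse $p\times p$ covariate matrix $A$. They measure error in the affine-invariant Förstner–Moonen (FM) distance and suggest that sparsity permits a sample size $n<p$. For every known zero pattern, we determine when this is possible uniformly in $A$.

Let $m$ be the number of free entries of $A$, and let $N$ be the largest number of nonzero entries in a row of a generic $A^{-1}$. If $n<N$, every almost surely FM-bounded confidence region has worst-case coverage zero. If $n\ge N$, confidence balls of finite radius exist. If $n\ge C(N+\log p)$, radius $C\sqrt{m/n}$ suffices with no condition on the eigenvalues, and this order is optimal when no column has more than $n$ free entries. The fiducial distribution is proper as soon as $n$ reaches the largest number of free entries in a row, which can be far below $N$. Finally, suppose that $N=p$, that rows have boundedly many free entries, and that the eigenvalues lie in $[1/\kappa,\kappa]$ with $\kappa\ge(5n)^{24}$. Then the optimal radius has order $\sqrt{p/n}\,\log\kappa$ for $n<p$ and order $\sqrt{p/n}$ for $n\ge Cp$.

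## 1 Introduction

Sparsity is the usual remedy when a covariance matrix must be estimated from few observations. For sparse covariance matrices, Cai and Zhou [4] found optimal rates under matrix norms, and under Stein-type losses when the eigenvalues are bounded away from zero.

Shi, Hannig, Lai and Lee [12] place the sparsity on a square root $A$ of $\Sigma$, called the covariate matrix. They derive its generalized fiducial distribution (GFD) and study its consistency for fixed $p$. They assess the resulting estimators by the FM-distance [9] and by $\log\det\Sigma$. In their Section 6.2 they argue, by counting parameters, that a sparse $A$ can be estimated when $n<p$.

We ask how far guarantees in the FM-distance can be extended in this direction, by any method. The answer depends on the sparsity of $A^{-1}$. Let $p_{\max}$ be the largest number of free entries in a row of $A$, and let $m$ and $N$ be as in the abstract. For every known pattern, with $A$ ranging over all invertible matrices of that pattern, we prove the following.

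| Sample size | Result |
|---|---|
| $n\ge p_{\max}$ | The GFD is almost surely proper. For smaller $n$ it is undefined. |
| $n<N$ | Every almost surely FM-bounded region has worst-case coverage zero. |
| $n\ge N$ | Confidence balls of fixed finite radius exist. |
| $n\ge C(N+\log p)$ | Radius $C\sqrt{m/n}$ suffices. This order is optimal if no column has more than $n$ free entries. |

For example, lower bidiagonal matrices $A$ give exactly the tridiagonal covariance matrices. Here $m=2p-1$, $p_{\max}=2$ and $N=p$. The GFD produces bounded regions from two observations, but a bounded region with guaranteed coverage needs $p$ observations, as it does without sparsity. We also quantify this obstruction when the eigenvalues are restricted.

The closest earlier work concerns maximum likelihood. Drton, Fox, Käufl and Pouliot [5] determined when the likelihood of a path diagram is bounded. In particular, it is unbounded for a tree-structured covariance matrix with more variables than observations. That fact does not exclude other estimators, and the GFD can be proper in the same situation. Our lower bound applies to all procedures. It belongs to the tradition of Gleser and Hwang [10] and Dufour [7]. Eldan [8] used random degenerate covariance matrices for a related lower bound without sparsity, when $n<p/3$.

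The sufficiency of $n\ge N$ is an application of the lattice models of Andersson and Perlman [1]. The lattice model containing a sparse pattern can have order $p^2$ parameters, so the radius $\sqrt{m/n}$ needs a separate argument.

Section 2 introduces the model and settles when the GFD exists. Section 3 establishes the threshold $N$. Section 4 studies the optimal radius on either side of it. Section 5 is a discussion, and all proofs are in the Appendix.

## 2 Generalized fiducial inference

### 2.1 Brief background

The data generating equation is $Y=AZ$, where $Z$ is a $p\times n$ matrix of independent standard normal variables. The columns of $Y$ are the observations. We write $Y_i$ and $Z_i$ for rows, and $S_n=YY^T/n$.

A *pattern* $\mathcal M$ is the set of positions at which $A$ may be nonzero. Put
$$M_i=\{j:(i,j)\in\mathcal M\},\qquad p_i=|M_i|,\qquad p_{\max}=\max_i p_i,\qquad m=|\mathcal M|.$$
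The parameter space $\Theta_{\mathcal M}$ consists of the invertible matrices that vanish outside $\mathcal M$. We assume it is nonempty. Permuting columns does not change $AA^T$, so we may assume that $\mathcal M$ contains the diagonal. In particular, $m\ge p$.

The FM-distance is
$$\mathbf d(\Sigma,\Sigma')=\Big(\sum_{k=1}^p\log^2\lambda_k(\Sigma^{-1}\Sigma')\Big)^{1/2}.$$
It is a metric, and it is invariant under $\Sigma\mapsto G\Sigma G^T$ for invertible $G$ [9].

Throughout, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The principal submatrix of $H$ on $D$ is $H_D$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.2 Existence of the generalized fiducial distribution

Let $f(Y,A)$ be the likelihood. The GFD [11, 12] has density on $\Theta_{\mathcal M}$
$$r(A\mid Y)\propto f(Y,A)\,J(A^{-1}Y),\qquad J(Z)=\prod_{i=1}^p\det\big(Z[M_i]Z[M_i]^T/n\big)^{1/2},\tag{2.1}$$
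where $Z[M_i]$ consists of the rows indexed by $M_i$. The normalizing constant is computed in [12] for full and clique models. The next result covers every pattern.

**Proposition 2.1.** *If $n<p_{\max}$, then $J$ vanishes identically. If $n\ge p_{\max}$, the normalizing constant in (2.1) is positive and finite for almost every $Y$.*

The same holds for the $l_\infty$ Jacobian of [12]. By the Cauchy–Binet formula, the two Jacobians are comparable up to positive factors that depend only on $n$ and $\mathcal M$.

## 3 The sample size threshold

**Definition 3.1.** Draw an edge $j\to i$ when $(i,j)\in\mathcal M$ and $i\ne j$. Let $\operatorname{an}(i)$ consist of $i$ and all vertices with a directed path to $i$. The *ancestor number* of $\mathcal M$ is
$$N=\max_i|\operatorname{an}(i)|.$$

The path expansion of a matrix inverse shows that $\operatorname{an}(i)$ is the support of row $i$ of a generic $A^{-1}$. For a clique model, $N$ is the size of the largest clique.

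**Definition 3.2.** The *optimal radius* $\rho_n(\mathcal M)$ is the infimum of the numbers $R$ for which some estimator satisfies
$$P_A\{\mathbf d(\hat\Sigma,AA^T)\le R\}\ge0.95\quad\text{for all }A\in\Theta_{\mathcal M}.$$
We write $\rho_n(\mathcal M,\kappa)$ when coverage is required only for matrices $AA^T$ with eigenvalues in $[1/\kappa,\kappa]$.

By a *tree* we mean a rooted tree whose edges all point toward the root. Consider a tree on $\{0,\dots,n\}$ with root $0$ and edges $j\to\sigma(j)$. Let $B_\epsilon$ have column $0$ equal to $\epsilon e_0$, and column $j$ equal to $e_j-e_{\sigma(j)}$ for $j\ge1$. Let $v_0=1$, and let $v_1,\dots,v_n$ be independent with density $2\sin^2(\pi v)$ on $[1,2]$. Set
$$A_\epsilon=\operatorname{diag}(v)^{-1}B_\epsilon .$$
Denote by $Q_\epsilon$ the law of $Y=A_\epsilon Z$, with $v$ integrated out.

The rows of $Y$ satisfy $\sum_jv_jY_j=\epsilon Z_0$, so they are nearly dependent when $\epsilon$ is small. However, any $n+1$ vectors in $\mathbb R^n$ are exactly dependent. A tree has enough parameters to make the coefficients of this dependence unknown, and this hides $\epsilon$.

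**Lemma 3.1.** *Let $0<\epsilon\le1$ and $\Sigma=A_\epsilon A_\epsilon^T$. Then*
$$\det\Sigma\le\epsilon^2,\qquad \lambda_{\max}(\Sigma)\le3n,\qquad \frac{\epsilon^2}{16n^2}\le\lambda_{\min}(\Sigma)\le\epsilon^2.$$
*Moreover, the total variation distance satisfies $\operatorname{TV}(Q_\epsilon,Q_0)\le5n^2\sqrt\epsilon$.*

For the converse, number the vertices so that strongly connected components are consecutive and edges between components point forward. Put
$$D_i=\operatorname{an}(i)\cap\{1,\dots,i\}.$$
Then $\max_i|D_i|=N$. Let $\mathcal T$ be the space of matrices whose $i$th row is supported in $D_i$ for every $i$. Let $\mathcal G$ consist of its elements with positive diagonal.

**Lemma 3.2.** *The space $\mathcal T$ is closed under multiplication, and $\mathcal G$ is a group. For $X,X'\in\mathcal T$,*
$$(XX')_{D_i}=X_{D_i}X'_{D_i},\qquad (XX^T)_{D_i}=X_{D_i}X_{D_i}^T.$$
*For every $A\in\Theta_{\mathcal M}$, the Cholesky factor of $AA^T$ belongs to $\mathcal G$.*

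These two lemmas give the exact threshold.

**Theorem 3.1.** *For every pattern, $\rho_n(\mathcal M)<\infty$ if and only if $n\ge N$. More precisely:*

*(i) Let $n<N$ and $\gamma>0$. Suppose a statistic $L\in[-\infty,\infty)$ satisfies*
$$P_A\{L\le\log\det(AA^T)\}\ge\gamma\quad\text{for all }A\in\Theta_{\mathcal M}.$$
*Then $\sup_AP_A(L=-\infty)\ge\gamma$, and $P_A(L=-\infty)>0$ for every $A$. Consequently, every almost surely FM-bounded confidence region has infimal coverage zero.*

*(ii) Let $n\ge N$. There is an estimator for which $\mathbf d(\hat\Sigma,AA^T)$ is almost surely finite and has a distribution that does not depend on $A$.*

Proposition 2.1 now has a consequence for fiducial inference. When $p_{\max}\le n<N$, the GFD gives FM-balls of finite radius and finite equal-tailed intervals for $\log\det\Sigma$, at every nominal level below one. All of them have infimal coverage zero.

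The theorem also covers the setting of [12, Section 6.3], where the zeros are unknown and each column has at most $\mathit{maxC}$ nonzero entries. If $\mathit{maxC}\ge2$, this class contains the bidiagonal model and is contained in the full model. Its threshold is therefore exactly $n=p$.

## 4 The optimal radius

### 4.1 Above the threshold

Let $\hat\Sigma$ maximize the likelihood over the matrices $\Sigma=AA^T$, $A\in\Theta_{\mathcal M}$, that satisfy
$$0.99\,\Sigma_{D_i}\preceq(S_n)_{D_i}\preceq1.01\,\Sigma_{D_i},\qquad i=1,\dots,p.\tag{4.1}$$
If there is no such matrix, put $\hat\Sigma=I$.

To analyze this estimator we need an entropy bound that is free of the condition number and of the ambient dimension. The first lemma combines Warren's bound on sign patterns [14] with the random separation argument of Dudley [6].

**Lemma 4.1.** *Let $q$ be a polynomial map of degree at most two from $\mathbb R^m$ to a Euclidean space. Any set of points of its image that lie in a ball of radius $r$ and are at least $r/8$ apart has at most $e^{Cm}$ elements.*

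The likelihood involves inverse Cholesky factors, which are not quadratic in $A$. Under (4.1), however, they are close to a quadratic image at every scale, and that is enough.

**Lemma 4.2.** *Fix $A_0\in\Theta_{\mathcal M}$, let $T_0$ be the Cholesky factor of $A_0A_0^T$, and put $\lambda=101/99$. Consider the matrices $X=T^{-1}T_0$, where $T$ is the Cholesky factor of $AA^T$ for some $A\in\Theta_{\mathcal M}$. Let $\mathcal X$ consist of those for which every $X_{D_i}$ has all its singular values in $[\lambda^{-1/2},\lambda^{1/2}]$. Then each ball in $(\mathcal X,\|\cdot\|_F)$ is covered by $e^{Cm}$ balls of half its radius.*

**Theorem 4.1.** *If $n\ge C(N+\log p)$, the estimator defined by (4.1) satisfies*
$$\inf_{A\in\Theta_{\mathcal M}}P_A\Big\{\mathbf d(\hat\Sigma,AA^T)\le C\sqrt{m/n}\Big\}\ge0.95 .$$
*If also no column of $\mathcal M$ has more than $n$ free entries, then*
$$c\sqrt{m/n}\le\rho_n(\mathcal M,2)\le\rho_n(\mathcal M)\le C\sqrt{m/n}.$$

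Under these conditions, allowing arbitrary eigenvalues costs only a constant factor.

### 4.2 Below the threshold

For $n<N$, the dependence on the eigenvalues cannot be removed. Let $\tau_n$ be the largest number of vertex-disjoint trees with $n+1$ vertices in the graph of $\mathcal M$. Note that $\tau_n\ge1$ exactly when $n<N$.

**Theorem 4.2.** *For every pattern, every $n\ge1$ and every $\kappa\ge(5n)^{24}$,*
$$\frac{\sqrt{\tau_n}}{23}\,\log\kappa\le\rho_n(\mathcal M,\kappa)\le C\sqrt{m/n}\,\log\kappa .$$

The two bounds have the same order for bands of fixed positive width, for cycles, and for all strongly connected patterns with bounded row counts.

**Corollary 4.1.** *Suppose $N=p$, $p_{\max}\le s$ and $\kappa\ge(5n)^{24}$. Then, up to factors depending only on $s$,*
$$\rho_n(\mathcal M,\kappa)\asymp\begin{cases}\sqrt{p/n}\,\log\kappa,&n<p,\\[2pt]\sqrt{p/n},&n\ge Cp.\end{cases}$$

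## 5 Discussion

Three features of a pattern play separate roles. The row count $p_{\max}$ decides when the GFD exists. The ancestor number $N$ decides when bounded confidence regions can be valid. The parameter count $m$ gives their optimal size under the conditions of Theorem 4.1.

For clique models $p_{\max}=N$, so the GFD exists exactly when valid bounded regions do. For other patterns these numbers can be as far apart as $2$ and $p$. There is no conflict with consistency at a fixed $A$ as $n\to\infty$, because our lower bounds concern uniform guarantees at a given sample size.

Several questions remain. We have not determined the order of the radius between $n=N$ and $n=C(N+\log p)$, or whether the term $\log p$ is needed. The bounds in Theorem 4.2 need not match for general patterns. We have not shown that the GFD itself attains the radius in Theorem 4.1, or that our constrained estimator can be computed efficiently.

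## 6 Appendix

### 6.1 Proof of Proposition 2.1

If $n<p_i$, the $i$th determinant in $J$ is zero.

Suppose $n\ge p_{\max}$, and let $I(Y)$ be the normalizing integral. For almost every $Y$ its integrand is positive and continuous at the identity matrix, so $I(Y)>0$.

Let $\omega_k$ be the volume of the unit ball in $\mathbb R^k$. For almost every $Z$, the ellipsoid $\{a\in\mathbb R^{p_i}:|aZ[M_i]|\le R\}$ has volume
$$\omega_{p_i}R^{p_i}\det\big(Z[M_i]Z[M_i]^T\big)^{-1/2}.$$
Tonelli's theorem and the substitution $Y=AZ$ give
$$\int_{\max_i|Y_i|\le R}I(Y)\,dY
=\mathbb E\Big[J(Z)\int\mathbf 1\{\max_i|(AZ)_i|\le R\}\,dA\Big]
=\prod_i\omega_{p_i}\Big(\frac R{\sqrt n}\Big)^{p_i}.$$
This is finite for every $R$. Hence $I(Y)<\infty$ almost everywhere. ∎

### 6.2 Proof of Lemma 3.1

*Eigenvalues.* Since $|\det B_\epsilon|=\epsilon$ and $v_j\ge1$, we have $\det\Sigma\le\epsilon^2$. Also $\|A_\epsilon\|_F^2\le2n+1\le3n$. The identity $v^TA_\epsilon=\epsilon e_0^T$ gives $\lambda_{\min}(\Sigma)\le\epsilon^2$.

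If $x=B_\epsilon z$, then $\epsilon z_0=\sum_kx_k$. For $j\ge1$, the coordinate $z_j$ is the sum of $x_k$ over the subtree rooted at $j$. Thus the entries of $A_\epsilon^{-1}$ are at most $2/\epsilon$ in absolute value, and $\|A_\epsilon^{-1}\|^2\le16n^2/\epsilon^2$.

*Smoothness in $v$.* Let $Y'$ and $Z'$ be the $n\times n$ matrices of nonroot rows. Let $B'$ be the nonroot principal submatrix of $B_\epsilon$. From now on write $v=(v_1,\dots,v_n)$. Then
$$Y'=\operatorname{diag}(v)^{-1}B'Z',\qquad Y_0=\epsilon Z_0-vY'.$$
The joint density $h(v,Y')$ does not depend on $\epsilon$. It is continuously differentiable and compactly supported in $v$.

The derivative in $v_j$ of the conditional log density of $Y'$ is
$$v_j^{-1}\{n-\operatorname{tr}(Z'^TP_jZ')\},\qquad P_j=B'^{-1}e_je_j^TB'.$$
We have $\operatorname{tr}P_j=1$. The entries of $B'$ and $B'^{-1}$ lie in $\{0,\pm1\}$, so $\|P_j\|_F\le n$. The derivative therefore has mean zero and variance at most $2n^3$. The derivative of the prior density of $v_j$ has $L^1$ norm $4$. It follows that
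$$\sum_{j=1}^n\iint|\partial_{v_j}h|\,dv\,dY'\le n(4+\sqrt2\,n^{3/2})\le6n^{5/2}.\tag{6.1}$$

*Reduction to a shift.* The matrix $Y'$ is almost surely invertible. Observing $Y$ is therefore equivalent to observing $(u,Y')$, where
$$u=-Y_0Y'^{-1}=v-\epsilon\zeta,\qquad\zeta=Z_0Y'^{-1}=Z_0Z'^{-1}B'^{-1}\operatorname{diag}(v).$$

For a unit vector $w$, the variable $Z_0Z'^{-1}w$ is standard Cauchy. Indeed, by rotation invariance we may take $w=e_1$. The variable then equals $\langle Z_0,\nu\rangle/\langle Z_1,\nu\rangle$, where $\nu$ is a unit vector orthogonal to $Z_2,\dots,Z_n$.

Given $v$, each $\zeta_j$ is thus Cauchy with scale at most $2\sqrt n$. A union bound gives
$$P(|\zeta|_\infty>t)\le2n^{3/2}/t.$$

The vector $\zeta$ is a function of $(Z_0,Y')$, and $Z_0$ is independent of $(v,Y')$. Hence $(u,Y')$ has density $\mathbb E_{Z_0}h(u+\epsilon\zeta,Y')$. Splitting according to whether $|\zeta|_\infty>t$, and using (6.1), we obtain
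$$\begin{aligned}
\operatorname{TV}(Q_\epsilon,Q_0)&\le\tfrac12\,\mathbb E_{Z_0}\iint|h(u+\epsilon\zeta,Y')-h(u,Y')|\,du\,dY'\\
&\le2n^{3/2}/t+3\epsilon t\,n^{5/2}.
\end{aligned}$$
Take $t=(\epsilon n)^{-1/2}$. ∎

### 6.3 Proof of Lemma 3.2

If $j\in D_i$, then $D_j\subseteq D_i$. So for $X\in\mathcal T$, all rows indexed by $D_i$ are supported in $D_i$. This proves closure under multiplication and both identities. The inverse of an invertible matrix is a polynomial in that matrix, and the elements of $\mathcal T$ are lower triangular. Hence $\mathcal G$ is a group.

Every $A\in\Theta_{\mathcal M}$ is block lower triangular, with the strongly connected components as blocks. Choose a block diagonal orthogonal matrix $O$ such that $AO$ is lower triangular with positive diagonal. Then $AO$ is the Cholesky factor of $AA^T$. Each set $\operatorname{an}(i)$ is a union of components, so row $i$ of $AO$ is still supported in $\operatorname{an}(i)$. Thus $AO\in\mathcal G$. ∎

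### 6.4 Proof of Theorem 3.1

(i) Choose a vertex with at least $n+1$ ancestors. A backward search from it produces a tree with exactly $n+1$ vertices. Put $A_\epsilon$ on these vertices and the identity on the others. The resulting matrix belongs to $\Theta_{\mathcal M}$. We keep the notation $Q_\epsilon$, since the additional independent rows do not change total variation distances.

As $\det\Sigma\le\epsilon^2$, the hypothesis gives $Q_\epsilon(L\le2\log\epsilon)\ge\gamma$. By Lemma 3.1,
$$Q_0(L\le2\log\epsilon)\ge\gamma-5n^2\sqrt\epsilon.$$
Letting $\epsilon\to0$ yields $Q_0(L=-\infty)\ge\gamma$. Applying the lemma again gives
$$Q_\epsilon(L=-\infty)\ge\gamma-5n^2\sqrt\epsilon.$$
Each $Q_\epsilon$ with $\epsilon>0$ is a mixture of the laws $P_A$, so $\sup_AP_A(L=-\infty)\ge\gamma$. These laws are mutually absolutely continuous. The event therefore has positive probability under all of them.

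Finally, $\mathbf d(\hat\Sigma,\Sigma)\le R$ implies $\log\det\Sigma\ge\log\det\hat\Sigma-\sqrt p\,R$. An almost surely bounded region thus gives an almost surely finite $L$. Its infimal coverage must be zero.

(ii) Since $n\ge|D_i|$, the rows $Y_j$ with $j\in D_i$ are almost surely linearly independent. Project $Y_i$ onto the orthogonal complement of $\operatorname{span}\{Y_j:j\in D_i\setminus\{i\}\}$, and scale the result to length $\sqrt n$. There is a unique $U(Y)\in\mathcal G$ such that this vector is row $i$ of $U(Y)Y$, for every $i$. Put
$$\hat\Sigma=\{U(Y)^TU(Y)\}^{-1}.$$

By Lemma 3.2 we may write $Y=T_0Z$, with $T_0\in\mathcal G$ and $Z$ standard normal. The rows of $Y$ and of $Z$ indexed by $D_i\setminus\{i\}$ have the same span. Modulo that span, $Y_i$ is a positive multiple of $Z_i$. The scaled residuals therefore agree, and uniqueness gives $U(Y)T_0=U(Z)$. By invariance of the distance,
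$$\mathbf d(\hat\Sigma,T_0T_0^T)=\mathbf d\big(\{U(Z)^TU(Z)\}^{-1},I\big).$$
The right side is almost surely finite, and its law does not depend on $A$. ∎

### 6.5 Proof of Lemma 4.1

Warren's theorem [14] states that $k\ge m$ real polynomials of degree at most two in $m$ variables realize at most $(8ek/m)^m$ sign vectors in $\{-1,1\}^k$.

Translate and rescale so that the ball is the unit ball, and let the points be $x_1,\dots,x_K$. The vectors $(x_a,1)$ have length at most $\sqrt2$. The line through any two of them is at distance at least $1$ from the origin. The sine of the angle between them is therefore at least $|x_a-x_b|/2\ge1/16$.

A standard Gaussian linear functional gives two such vectors opposite signs with probability at least $1/(16\pi)>1/51$. Take $k=m+\lceil102\log K\rceil$ independent functionals. Almost surely none vanishes at any of the vectors. The expected number of pairs that no functional separates is at most $K^2e^{-k/51}/2<1$. So some choice gives $K$ distinct sign vectors.

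Composing the functionals with $(q,1)$ gives $k$ polynomials of degree at most two. Warren's theorem shows that $u=(\log K)/m$ satisfies
$$u\le\log\{8e(2+102u)\}.$$
Hence $u\le C$. ∎

### 6.6 Proof of Lemma 4.2

Let $\Pi$ be the coordinate projection onto $\mathcal T$. For $F\in\mathcal T$ and any matrix $H$, row $i$ of $\Pi(FH)$ is row $i$ of $F$, restricted to $D_i$, multiplied by $H_{D_i}$. Thus
$$\|\Pi(FH)\|_F\le\|F\|_F\max_i\|H_{D_i}\|.\tag{6.2}$$
If $H\in\mathcal T$, the projection may be omitted.

Fix $X=T^{-1}T_0\in\mathcal X$. Let $X'=T'^{-1}T_0\in\mathcal X$ correspond to $A'$. Define
$$V=X'X^{-1}=T'^{-1}T,\qquad F=V-I,\qquad H=T^{-1}A'A'^TT^{-T}-I.$$
The singular values of each $V_{D_i}$ lie in $[1/\lambda,\lambda]$. So do its diagonal entries, which are positive and are its eigenvalues. Put $\eta=\lambda^2-1$. Since $I+H=V^{-1}V^{-T}$, we have
$$\max_i\|H_{D_i}\|\le\eta,\qquad |F_{ii}|/V_{ii}\le\eta.$$

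The matrix $V(I+H)=V^{-T}$ is upper triangular. Applying $\Pi$ and subtracting $I$ gives
$$F+\Pi H+\Pi(FH)=\operatorname{diag}(V_{ii}^{-1}-1)=\operatorname{diag}(-F_{ii}+F_{ii}^2/V_{ii}).$$
By (6.2),
$$\|F+\operatorname{diag}(F_{ii})+\Pi H\|_F\le2\eta\|F\|_F.$$
Let $\Pi'$ be $\Pi$ followed by halving the diagonal. Then $\|F+\Pi'H\|_F\le2\eta\|F\|_F$.

Now put $q(A')=X-(\Pi'H)X$. With $X$ fixed, this is a polynomial map of degree two in the $m$ free entries of $A'$. We have $X'-q(A')=(F+\Pi'H)X$ and $F=(X'-X)X^{-1}$. Two more applications of (6.2) give
$$\|X'-q(A')\|_F\le2\eta\lambda\|X'-X\|_F\le\tfrac18\|X'-X\|_F.$$

Take points of $\mathcal X$ within distance $r$ of $X$ that are more than $r/2$ apart. Their approximations $q(A')$ lie within $2r$ of $X$ and are at least $r/4$ apart. By Lemma 4.1, there are at most $e^{Cm}$ of them. A maximal such set supplies the centers of the required cover. ∎

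### 6.7 Proof of Theorem 4.1

*Localization.* Let $T_0$ be the true Cholesky factor. Put $Z=T_0^{-1}Y$ and $W=ZZ^T/n$. For $|D|\le N$ and $n\ge CN$, the standard bound for Gaussian sample covariance matrices [13, Theorem 4.6.1] gives
$$P(\|W_D-I\|>0.01)\le2e^{-cn}.$$
Hence the event
$$\mathcal E=\{\max_i\|W_{D_i}-I\|\le0.01\}$$
has probability at least $0.99$.

On $\mathcal E$ the true matrix satisfies (4.1). The constraints bound $A$, and they keep the smallest singular values of its diagonal blocks away from zero. The feasible set is therefore compact and a maximizer exists. Every feasible $\Sigma$ satisfies
$$\lambda^{-1}(\Sigma_0)_{D_i}\preceq\Sigma_{D_i}\preceq\lambda(\Sigma_0)_{D_i},\qquad\Sigma_0=T_0T_0^T.$$
So the corresponding $X=T^{-1}T_0$ belongs to the deterministic set $\mathcal X$ of Lemma 4.2.

*The likelihood inequality.* Up to an additive term free of $X$, the log likelihood multiplied by $-2/n$ is
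$$\ell(X)=\operatorname{tr}(XWX^T)-2\sum_i\log X_{ii}.$$
Write $X=I+E$. Row $i$ of $E$ is supported in $D_i$, and $\log(1+x)\le x$. On $\mathcal E$, therefore,
$$\ell(X)-\ell(I)\ge2\langle\Pi(W-I),E\rangle+0.99\|E\|_F^2.$$
The maximizer $\hat X=I+\hat E$ thus satisfies
$$0.99\|\hat E\|_F^2\le2|\langle\Pi(W-I),\hat E\rangle|.\tag{6.3}$$

*The noise.* Define $G\in\mathcal T$ by
$$G_{ij}=W_{ij}\,\mathbf 1\{\|W_{D_i\setminus\{i\}}\|\le2\}\quad(j\in D_i\setminus\{i\}),\qquad
G_{ii}=\min(W_{ii}-1,1)-\mu,$$
where $\mu=\mathbb E\min(W_{11}-1,1)$. Then $|\mu|\le\sqrt{2/n}$, and $\Pi(W-I)=G+\mu I$ on $\mathcal E$.

Fix $E\in\mathcal T$. Given $Z_1,\dots,Z_{i-1}$, the sum $\sum_{j<i}E_{ij}G_{ij}$ is centered normal with variance at most $2\sum_jE_{ij}^2/n$. The $G_{ii}$ are independent and centered. They are sub-Gaussian with variance proxy $C/n$, because
$$P(|W_{ii}-1|>t)\le2e^{-nt^2/8},\qquad0\le t\le1.$$
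Condition successively for the off-diagonal part, and combine it with the diagonal part by Cauchy–Schwarz. This gives
$$\mathbb E\exp\langle G,E\rangle\le\exp(C\|E\|_F^2/n)\quad\text{for all }E\in\mathcal T.$$

Dudley's inequality [13, Section 8.1] bounds the expected oscillation of such a process by $Cn^{-1/2}\int_0^\infty\sqrt{\log\mathcal N(u)}\,du$. Here $\mathcal N(u)$ is the covering number of the index set at radius $u$. By Lemma 4.2, a ball of radius $r$ in $\mathcal X$ has $\mathcal N(r2^{-k})\le e^{Cmk}$. Hence
$$\mathbb E\sup_{I+E\in\mathcal X,\ \|E\|_F\le r}|\langle G,E\rangle|\le Cr\sqrt{m/n}.\tag{6.4}$$

Let $r_0=K\sqrt{m/n}$ with $K\ge8$. Note that $|\langle\mu I,E\rangle|\le\sqrt{2m/n}\,\|E\|_F$. If $\mathcal E$ holds and $\|\hat E\|_F>r_0$, then (6.3) forces
$$|\langle G,\hat E\rangle|\ge\|\hat E\|_F^2/4.$$
Apply (6.4) and Markov's inequality to each shell $2^jr_0<\|E\|_F\le2^{j+1}r_0$, for $j\ge0$. The total probability is at most $\sum_jC/(2^jK)$. This is below $0.04$ for a large absolute constant $K$.

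*Conversion to the FM-distance.* The eigenvalues of $\hat\Sigma^{-1}\Sigma_0$ are those of $\hat X^T\hat X$. Since $\log^2x\le x+x^{-1}-2$,
$$\mathbf d(\hat\Sigma,\Sigma_0)^2\le\|\hat X\|_F^2+\|\hat X^{-1}\|_F^2-2p=\|\hat X-\hat X^{-T}\|_F^2.$$
Now $\hat X-\hat X^{-T}=\hat E+(\hat E\hat X^{-1})^T$. By (6.2), its Frobenius norm is at most $3\|\hat E\|_F$. This proves the upper bound.

*The lower bound.* Either the lower or the upper triangle of $\mathcal M$, including the diagonal, has $m'\ge m/2$ positions. Let $H$ have independent uniform signs there and zeros elsewhere.

Bandeira and van Handel [2, Theorem 3.1] prove that a $p\times p$ matrix with independent standard normal entries on a given support has expected norm at most
$$C\big(\sqrt{s_1}+\sqrt{s_2}+\sqrt{\log p}\big),$$
where $s_1$ and $s_2$ are the largest row and column counts. Jensen's inequality transfers this bound to signs. Here $s_1\le N\le n$ and $s_2\le n$. So at least half of the sign matrices satisfy $\|H\|\le C\sqrt n$.

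Among these, take a maximal family that contains a pair $\pm H$ and has Hamming distances at least $m'/4$. By Hoeffding's inequality, a Hamming ball of radius $m'/4$ contains at most a fraction $e^{-m'/8}$ of the cube. The size $k$ of the family is thus at least $\max(2,e^{m'/8}/2)$. In particular, $\log k\ge m'/16$.

Put $A_H=I+aH$ and $\Sigma_H=A_HA_H^T$. Here $a=c_0/\sqrt n$, with $c_0$ small enough that $\|aH\|\le0.1$. The eigenvalues of $\Sigma_H$ lie in $[1/2,2]$. For the triangular matrix $\Delta=H-H'$,
$$\Sigma_H-\Sigma_{H'}=a(\Delta+\Delta^T)+a^2(\Delta H^T+H'\Delta^T).$$
Its Frobenius norm is at least $0.8a\|\Delta\|_F\ge0.8a\sqrt{m'}$. The FM-distances within the family are therefore at least $ca\sqrt{m'}$.

The Kullback–Leibler divergence of each $n$-sample law from the standard normal law is at most $Cna^2m'=Cc_0^2m'$. This also bounds the mutual information between a uniform $H$ and the data. A radius below half the separation would identify $H$ with error probability at most $0.05$. Fano's inequality would then require mutual information at least
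$$0.95\log k-0.2\ge0.6\log k\ge m'/27.$$
For small $c_0$ this is impossible. ∎

### 6.8 Proof of Theorem 4.2

*The lower bound.* Suppose $\tau_n\ge1$, and put
$$\epsilon_0=\frac{4n}{\sqrt\kappa},\qquad\epsilon_1=\frac1{400n^4}.$$
Then $\epsilon_0\le\epsilon_1$, and Lemma 3.1 gives $\operatorname{TV}(Q_{\epsilon_0},Q_{\epsilon_1})\le1/2$.

On each of $\tau_n$ disjoint trees, independently choose $\epsilon$ uniformly from $\{\epsilon_0,\epsilon_1\}$ and draw $A_\epsilon$. Use the identity on the remaining vertices. By Lemma 3.1, the resulting block diagonal $\Sigma$ has eigenvalues in $[1/\kappa,\kappa]$.

Let $b=16n^2/\kappa$. If $\epsilon=\epsilon_0$, the smallest eigenvalue of a tree block is at most $b$. If $\epsilon=\epsilon_1$, it is at least
$$\frac{\epsilon_1^2}{16n^2}\ge\frac{b\kappa}{(5n)^{12}}\ge b\sqrt\kappa.$$

Suppose $\hat\Sigma$ achieves radius $R$. Let $\tilde\Sigma$ be an FM-nearest matrix to $\hat\Sigma$ with the same block structure as $\Sigma$. Then $\mathbf d(\tilde\Sigma,\Sigma)\le2R$ with probability at least $0.95$. The square of this distance is the sum of the squared distances between corresponding blocks.

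For each tree, guess $\epsilon$ by comparing the smallest eigenvalue of its block in $\tilde\Sigma$ with $b\kappa^{1/4}$. A wrong guess forces the distance in that block to be at least $\frac14\log\kappa$.

The blocks are independent under the prior, so each guess is wrong with probability at least $1/4$. The expected fraction of wrong guesses is then at least $1/4$. This fraction is therefore at least $1/8$ with probability at least $1/7>0.05$. Consequently,
$$(2R)^2\ge\frac{\tau_n}8\cdot\frac{\log^2\kappa}{16},$$
which proves the lower bound.

*The upper bound.* We maximize the likelihood over a finite net, following the method of Barron and Cover [3].

Every admissible $A$ has $\|A\|\le\sqrt\kappa$ and $\|A\|_F\le\sqrt{p\kappa}$. Choose a maximal $\eta$-separated set of admissible matrices in the Frobenius norm, where $\eta=\sqrt{p/n}\,\kappa^{-3/2}$. By a volume comparison, its size $K$ satisfies
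$$\log K\le m\log(1+2\sqrt n\,\kappa^2)\le Cm\log\kappa.$$
Let $\hat\Sigma$ maximize the likelihood $\mathcal L$ over the corresponding covariance matrices.

Some member $\Sigma_*$ of the net has $\|\Delta\|_F\le2\sqrt\kappa\,\eta$, where $\Delta=\Sigma-\Sigma_*$. The sum of the two Kullback–Leibler divergences between the $n$-sample laws is
$$\tfrac n2\operatorname{tr}(\Sigma_*^{-1}\Delta\Sigma^{-1}\Delta)\le2p.$$
The negative part of $\log\{\mathcal L(\Sigma)/\mathcal L(\Sigma_*)\}$ has mean at most $1$. By Markov's inequality, with probability at least $0.99$,
$$\log\{\mathcal L(\Sigma)/\mathcal L(\Sigma_*)\}\le100(2p+1).\tag{6.5}$$

For any $\Sigma'$, let $h_k=\log\lambda_k(\Sigma^{-1}\Sigma')$ and $\beta(\Sigma')=\frac12\sum_k\log\cosh(h_k/2)$. A Gaussian integral gives
$$\mathbb E\{\mathcal L(\Sigma')/\mathcal L(\Sigma)\}^{1/2}=e^{-n\beta(\Sigma')}.$$
By Markov's inequality and a union bound, with probability at least $0.99$ every member of the net satisfies
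$$n\beta(\Sigma')\le\log(100K)+\tfrac12\log\{\mathcal L(\Sigma)/\mathcal L(\Sigma')\}.$$
Since $\mathcal L(\hat\Sigma)\ge\mathcal L(\Sigma_*)$, this and (6.5) give $\beta(\hat\Sigma)\le Cm(\log\kappa)/n$ with probability at least $0.98$.

Finally, $|h_k|\le2\log\kappa$ and $\log\cosh(h/2)\ge ch^2/(1+|h|)$. On the same event,
$$\mathbf d(\hat\Sigma,\Sigma)^2\le C(\log\kappa)\,\beta(\hat\Sigma)\le C\,\frac mn\log^2\kappa.\qquad∎$$

### 6.9 Proof of Corollary 4.1

Here $p\le m\le sp$. The case $n\ge Cp$ follows from Theorem 4.1.

Let $n<p$. Since $N=p$, the graph has a spanning tree. Each of its vertices has at most $s-1$ children. Choose a vertex whose subtree has more than $n$ vertices, while the subtree of each child has at most $n$. This subtree has at most $1+(s-1)n$ vertices, and it contains a tree with exactly $n+1$ vertices. Remove it, and repeat until at most $n$ vertices remain.

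If $k\ge1$ subtrees were removed, then
$$p\le k\{1+(s-1)n\}+n\le2ksn.$$
Thus $\tau_n\ge p/(2sn)$, and Theorem 4.2 gives both bounds. ∎
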